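# Exact Learning Strategies

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

### 1.1 Exact Identification and Natural Languages

A theory that names a class of languages as the natural ones makes two claims about the child: every language in the class can be acquired, and no other language can. Identification in the limit (Gold, 1967) formalizes the first claim. Osherson, Stob, and Weinstein (1982), henceforth OSW, formalize both by asking for a machine that identifies *exactly* the given class. They study how this demand interacts with constraints on the machine, called strategies.

Their characterization theorem (OSW, Proposition 3.1G) says that a class is exactly identifiable by a prudent, order-independent machine just in case it is identifiable and r.e. indexable. For other strategies they obtain separations and some necessary conditions. They end by proposing that the natural languages should be exactly identifiable by a total, nontrivial, $n$-memory-limited machine. They do not determine what exactness adds to this requirement, or whether the choice of $n$ matters.

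We extend their theorem to many further strategies and answer both questions. For a nonempty class of infinite languages, exact identifiability within each strategy below is equivalent to identifiability within that strategy together with the condition shown.

| Strategy | Condition on the class |
|---|---|
| prudent, with or without memory limitation | r.e. indexable |
| prudent and confident | r.e. indexable, with $\Pi^0_2$ index set |
| total and set-driven | $\Sigma^0_2$ indexable |
| confident and 1-memory-limited | $\Pi^0_2$ index set |
| confident and 2-memory-limited | $\Pi^0_4$ index set |
| confident and $n$-memory-limited, $n\ge3$ | $\Pi^1_1$ index set |
| total, nontrivial and $n$-memory-limited, any $n$ | $\Pi^1_1$ index set |

The last four rows are cases of our principal result, Proposition 3.3C. Ordinary identification does not depend on how many recent sentences the learner sees. Exact identification by confident machines does depend on it, and there are precisely three levels.

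We also treat arbitrary classes, with finite languages allowed. Proposition 3.2B characterizes exact identifiability for every combination of totality, order-independence, nontriviality, confidence, conservatism, caution, and decisiveness.

### 1.2 Exact Identification and Earlier Work

The closest earlier result is in Osherson, Stob, and Weinstein (1986, Chap. 7). Degenerate languages aside, an identifiable class is exactly identifiable by an *unrestricted* machine just in case it is $\Pi^1_1$ indexable. We take from that work the idea that a text can carry a counterexample to a $\Pi^1_1$ statement, and we claim no novelty for the unrestricted case. The difficulty here is that the learner may be unable to store the counterexample, or forbidden to respond to it by diverging. As the table shows, the $\Pi^1_1$ condition is then sometimes insufficient.

Fulk (1990) answered a question of OSW by showing that every identifiable class has a prudent learner. Jain and Sharma (1995) and Jain, Stephan, and Ye (2009) proved analogues for other criteria. These theorems allow the class to be enlarged, which exactness forbids.

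For ordinary identification, Kötzing and Palenta (2016) compare many strategies and make systematic use of delayed conjectures, a device we also use. Limited memory is studied by Kinber and Stephan (1995), and in combination with confidence by Doskoč (n.d.). The memory hierarchy of Lange and Zeugmann (1996) concerns examples that the learner chooses to store, rather than the most recent ones.

Two ideas from recursion theory should also be credited. Lemma 3.2A is a standard majorization argument (compare Jockusch, 1968). The contrast between memory two and memory three resembles that between Euler and Hamilton paths in recursive graphs. Existence of the former is arithmetical (see Kuske and Lohrey, 2010), while existence of the latter is $\Sigma^1_1$-complete (Harel, 1991).

## 2. PRELIMINARIES

### 2.1 Exact Identifiability

A *language* is a nonempty r.e. subset of $N$. A *text* is an infinite sequence of numbers, and it is a text *for* its range. A *machine* is a partial recursive function from nonempty finite sequences to $N$.

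Machine $M$ *converges to $e$* on a text if it is defined on all nonempty initial segments and has value $e$ on almost all of them. It *identifies* $L$ if on each text for $L$ it converges to an index for $L$. We write $\mathcal L(M)$ for the class of languages that $M$ identifies. Then $M$ identifies a class $\mathcal L$ if $\mathcal L\subseteq\mathcal L(M)$, and identifies it *exactly* if $\mathcal L=\mathcal L(M)$.

The *index set* of $\mathcal L$ is $I(\mathcal L)=\{e:W_e\in\mathcal L\}$. We call $\mathcal L$ *$\Gamma$ indexable* if $\mathcal L=\{W_e:e\in X\}$ for some $X\in\Gamma$.

### 2.2 Strategies

**DEFINITION.** A machine $M$ is

- *total* if it is defined everywhere;
- *order-independent* if, for each $L\in\mathcal L(M)$, it has the same limit on all texts for $L$;
- *nontrivial* if all its conjectures are indices for infinite sets;
- *confident* if it converges on every text (and so is total);
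- *prudent* if all its conjectures are indices for members of $\mathcal L(M)$;
- *conservative* if $\sigma\subseteq\tau$ and $M(\sigma)\ne M(\tau)$ imply $\mathrm{range}(\tau)\not\subseteq W_{M(\sigma)}$;
- *cautious* if $W_{M(\tau)}$ is never a proper subset of $W_{M(\sigma)}$ for $\sigma\subseteq\tau$;
- *decisive* if $\sigma\subseteq\tau\subseteq\gamma$ and $W_{M(\sigma)}=W_{M(\gamma)}$ imply $W_{M(\tau)}=W_{M(\sigma)}$;
- *set-driven* if $M(\sigma)$ depends only on $\mathrm{range}(\sigma)$;
- *$n$-memory-limited* ($n\ge1$) if $M(\sigma x)$, and whether it is defined, depend only on $M(\sigma)$ and the last $n$ entries of $\sigma x$.

Comparisons between conjectures refer to defined values. For a set $S$ of these conditions, an *$S$-machine* is one that satisfies them all.

We consider set-drivenness only for total machines. We may therefore assume that a machine undefined on $\sigma$ is undefined on all extensions of $\sigma$. Imposing this convention leaves $\mathcal L(M)$ unchanged and preserves the other conditions.

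### 2.3 Notation and Standard Facts

Juxtaposition denotes concatenation, and $x^k$ is the sequence of $k$ copies of $x$. The length of $\sigma$ is $\mathrm{lh}(\sigma)$, and $\sigma^-$ is $\sigma$ without its last entry. A sequence is *over* $A$ if its range is contained in $A$. The finite part of $W_e$ enumerated in $s$ steps is $W_{e,s}$. We fix a one-one recursive function $\mathrm{pad}$ with $W_{\mathrm{pad}(e,z)}=W_e$, and a recursive $d$ with $W_{d(x)}=N\setminus\{x\}$.

A sequence $\sigma$ over $A$ *stabilizes* a total machine $G$ on $A$ if $G(\sigma\tau)=G(\sigma)$ for all $\tau$ over $A$. Besides elementary facts about the arithmetical hierarchy, we use the following.

1. Every identifiable class is identified by a total machine (OSW, Proposition 3.1A).
2. If a total machine $G$ identifies $L$, some $\sigma$ stabilizes $G$ on $L$, and every such $\sigma$ has $W_{G(\sigma)}=L$ (Blum and Blum, 1975).
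3. For each $\Pi^1_1$ set $X$ there are uniformly recursive trees $T_e$ such that $e\in X$ just in case $T_e$ has no infinite path (Rogers, 1967, Chap. 16).

## 3. STRATEGIES AND THE CLASSES THEY EXACTLY IDENTIFY

We begin with strategies for which exactness is a matter of indexability. We then consider machines that may consult all past data, and finally machines that may not.

### 3.1 Choosing Conjectures from a List

**Prudence.** The first proposition refines the argument of OSW, in which conjectures are translated into a given list of indices.

**PROPOSITION 3.1A.** *Let $S$ consist of any of totality, order-independence, nontriviality, and confidence. A nonempty class $\mathcal L$ is exactly identifiable by a prudent $S$-machine if and only if it is identifiable by an $S$-machine, it is r.e. indexable, and, in case $S$ contains confidence, $I(\mathcal L)$ is $\Pi^0_2$. For classes of infinite languages, $S$ may also contain $n$-memory-limitation.*

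*Proof.* The conjectures of a prudent $M$ form an r.e. set of indices for $\mathcal L(M)$. Suppose $M$ is also confident. For nonempty $W_e$, let $t_e$ be a text for $W_e$ obtained effectively from $e$. By prudence, $M$ identifies $W_e$ just in case its limit on $t_e$ is correct. So $e\notin I(\mathcal L(M))$ just in case $W_e$ is empty or $M$ converges on $t_e$ to some $j$ with $W_j\ne W_e$. This condition is $\Sigma^0_2$.

Conversely, let $\mathcal L=\{W_{f(i)}:i\in N\}$ with $f$ recursive. Let an $S$-machine $M$ and a total machine $G$ identify $\mathcal L$. Call $w=\langle i,\sigma,s\rangle$ *good for $e$* if $\mathrm{range}(\sigma)\subseteq W_{e,s}\cap W_{f(i),s}$ and $\sigma$ stabilizes $G$ on both $W_e$ and $W_{f(i)}$. Put $j(w)=f(i)$. Goodness is $\Pi^0_1$. If $W_e\in\mathcal L$, then some $w$ is good for $e$, and every such $w$ has $W_{j(w)}=W_e$.

In the confident case, let $w$ also range over candidate witnesses for the $\Sigma^0_2$ statement $e\notin I(\mathcal L)$. Such a $w$ is good if it is a true witness, and $j(w)=f(0)$. Now every $e$ has a good $w$.

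Let $M'$ output $\mathrm{pad}(j(w),\langle e,w\rangle)$, where $e$ is the current conjecture of $M$. The counter $w$ is set to $0$ initially and whenever $e$ changes. Otherwise it increases by one if its goodness for $e$ is refuted within $c$ steps. Here $c$ is the length of the input, or the latest datum in the memory-limited case.

On a text for a member of $\mathcal L$, the values of $c$ are unbounded. So $w$ converges to the least number good for the limit of $M$. Thus $M'$ identifies $\mathcal L$. It conjectures only members of $\mathcal L$, so it is prudent and exact. Totality, order-independence, and memory limitation pass from $M$ to $M'$. If $M$ is nontrivial, all members of $\mathcal L$ are infinite, so $M'$ is nontrivial. Confidence is preserved because the counter never passes a good value. ∎

**Set-drivenness.** The same method shows what corresponds to the next level of indexability.

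**PROPOSITION 3.1B.** *A class $\mathcal L$ of infinite languages is exactly identifiable by a total, set-driven machine if and only if it is identifiable and $\Sigma^0_2$ indexable. The machine can then be chosen nontrivial.*

*Proof.* Regard a total, set-driven $M$ as a function of nonempty finite sets. Call $D$ *stable* if $D\subseteq W_{M(D)}$ and $M(E)=M(D)$ for all finite $E$ with $D\subseteq E\subseteq W_{M(D)}$. If $D$ is stable, then $M$ identifies $W_{M(D)}$. By Fact 2, every member of $\mathcal L(M)$ arises in this way. The set $\{M(D):D\text{ is stable}\}$ is $\Sigma^0_2$.

Conversely, let a total $G$ identify $\mathcal L=\{W_j:\exists a\forall b\,R(j,a,b)\}$, with $R$ recursive. Let $h(j,a)$ be an index for the set that is $W_j$ if $\forall b\,R(j,a,b)$, and $N$ otherwise. This set is always infinite.

Call $q=\langle\sigma,j,a,s\rangle$ *plausible* for a set $D$ of size $c$ if

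- $\mathrm{range}(\sigma)\subseteq D\cap W_{j,s}$;
- $R(j,a,b)$ holds for all $b\le c$;
- $G(\sigma\tau)=G(\sigma)$ for all $\tau$ of length at most $c$ that are over $D$ or over $W_{j,c}$.

Put $M'(D)=\mathrm{pad}(h(j,a),q)$ for the least plausible $q\le c$. If there is none, put $M'(D)=\mathrm{pad}(e_N,c)$, where $W_{e_N}=N$. This machine is total, set-driven, and nontrivial, so it identifies no finite language.

Consider a text for an infinite $L$. Call $q$ *good* if $\mathrm{range}(\sigma)\subseteq W_{j,s}$, $\forall b\,R(j,a,b)$, and $\sigma$ stabilizes $G$ on both $L$ and $W_j$. A good $q$ is almost always plausible, and any other $q$ is almost always implausible. If no $q$ is good, $M'$ diverges. Otherwise it converges to an index for the language $W_j\in\mathcal L$ named by the least good $q$. Hence $\mathcal L(M')\subseteq\mathcal L$. If $L\in\mathcal L$, then by Fact 2 a good $q$ exists and $W_j=W_{G(\sigma)}=L$. ∎

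### 3.2 Postponing Conjectures

Without prudence or set-drivenness, a machine can draw information from the times at which data arrive.

**LEMMA 3.2A.** *Let $X$ be $\Pi^1_1$. There are a decidable relation "$u$ certifies $e$," between finite sequences and numbers, and a function $g$, such that:*

(i) *if $e\in X$, almost all initial segments of any infinite sequence certify $e$;*

(ii) *if $e\notin X$ and $u(i)\ge g(i)$ for all $i<\mathrm{lh}(u)$, then $u$ does not certify $e$.*

*Proof.* Take $T_e$ from Fact 3. Let $u$ certify $e$ if $\mathrm{lh}(u)>e$ and no $\nu\in T_e$ of length $\mathrm{lh}(u)-e$ satisfies $\nu(i)\le u(e+i)$ for all $i$. König's lemma gives (i). For (ii), choose a path $f_e$ through $T_e$ for each $e\notin X$, and let $g(i)$ bound the numbers $f_e(i-e)$ for $e\le i$, $e\notin X$. ∎

Finite languages need separate attention, especially singletons, which have only one text. Let $F(\mathcal L)$ be the set of canonical indices of the finite members of $\mathcal L$ having at least two elements. Let $U(\mathcal L)=\{x:\{x\}\in\mathcal L\}$.

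**DEFINITION.** If $S$ contains conservatism, or contains all of confidence, caution, and decisiveness, then $\Gamma_S$ is the class of differences of two r.e. sets. Otherwise $\Gamma_S$ is $\Delta^0_2$ if $S$ contains confidence, and $\Sigma^0_2$ if it does not.

**PROPOSITION 3.2B.** *Let $S$ consist of any of totality, order-independence, nontriviality, confidence, conservatism, caution, and decisiveness. A class $\mathcal L$ is exactly identifiable by an $S$-machine if and only if:*

(a) *$\mathcal L$ is identifiable by an $S$-machine;*

(b) *$I(\mathcal L)$ is $\Pi^1_1$;*

(c) *if $S$ contains confidence or conservatism, then $F(\mathcal L)$ is $\Pi^0_2$;*

(d) *$U(\mathcal L)=P\cap Q$ for some $P\in\Gamma_S$ and some $\Pi^0_2$ set $Q\supseteq\bigcup\mathcal L$, where $Q=N$ if $S$ contains totality or confidence.*

*Proof of necessity.* Let $\mathcal L=\mathcal L(M)$ for an $S$-machine $M$. Condition (a) is immediate. Condition (b) holds because identification is defined by one universal quantifier over texts, followed by an arithmetical condition.

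For (c), let $D$ be finite and apply König's lemma. A confident $M$ identifies $D$ just in case, for every $\sigma$ with range $D$, either $W_{M(\sigma)}=D$ or there is an $m$ such that $M$ leaves $M(\sigma)$ along every extension of $\sigma$ by $m$ elements of $D$. A conservative $M$ identifies $D$ just in case the following all hold:

- $M$ is defined on all sequences over $D$;
- none of these conjectures names a proper superset of $D$;
- for each $\sigma$ with range $D$ there is an $m$ such that, along every extension of $\sigma$ by $m$ elements of $D$, some conjecture includes $D$.

Both descriptions are $\Pi^0_2$.

For (d), let $Q$ be the set of $x$ such that $M(x^k)$ is defined for all $k\ge1$. Let $P$ be the set of $x$ for which some $M(x^k)$ is an index for $\{x\}$ and no later $M(x^l)$ is defined and different. Then $P$ is $\Sigma^0_2$ and $U(\mathcal L)=P\cap Q$. If $M$ is confident, the complement of $P$ is also $\Sigma^0_2$, since it expresses convergence to a wrong index.

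For the remaining cases take instead $P=A\setminus B$, where $A$ and $B$ are the r.e. sets
$$A=\{x:\exists k\ (x\in W_{M(x^k)})\},$$
$$B=\{x:\exists k\,\exists l\ge k\ (x\in W_{M(x^k)}\text{ and }W_{M(x^l)}\not\subseteq\{x\})\}.$$
If $M$ is conservative and $x\in Q$, the first conjecture containing $x$ is permanent. So $U(\mathcal L)=P\cap Q$.

Suppose $M$ is confident, cautious, and decisive. If it identifies $\{x\}$, then by caution any conjecture containing $x$ names $\{x\}$, and by decisiveness so do all later ones. Hence $x\in P$. Conversely, if $x\in P$, some conjecture names $\{x\}$ and all later ones name subsets of $\{x\}$. By caution they name $\{x\}$, and by confidence they converge.

*Proof of sufficiency.* Let $M$ witness (a). It suffices to build an $S$-machine $M'$ with
$$\mathcal L\subseteq\mathcal L(M')\subseteq\mathcal L\cup\{\{x\}:x\in P\}.\tag{1}$$
Indeed, if $Q\ne N$, write $Q=\{x:\forall k\ge1\,\exists s\,R'(x,k,s)\}$, and make $M'$ search for such an $s$ before answering on $x^k$. This removes the unwanted singletons and affects no member of $\mathcal L$. It preserves $S$, which in this case contains neither totality nor confidence.

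*Case 1: $S$ contains neither confidence nor conservatism.* Apply Lemma 3.2A to $I(\mathcal L)$. Choose a recursive $R$, false for odd $k$, such that $x\in P$ just in case $R(x,k)$ holds for only finitely many $k$. Let $a(\sigma)$ list in order the positions $i>0$ with $\sigma(i)\ne\sigma(i-1)$.

Put $M'(\sigma)=\mathrm{pad}(M(\sigma),b(\sigma))$, with $b(\sigma)\in\{0,1\}$ defined as follows. Let $b(x^k)=1$ just in case $R(x,k)$. For nonconstant $\sigma$, let $b(\sigma)=1$ just in case its last two entries differ and $a(\sigma)$ does not certify $M(\sigma)$. Clearly $\mathcal L(M')\subseteq\mathcal L(M)$.

On a text for a member of $\mathcal L$, the value of $b$ is eventually $0$. This follows from the choice of $R$ for constant texts, from the definition for other eventually constant texts, and from Lemma 3.2A(i) for the rest.

If $x\notin P$, then $b$ diverges on the text for $\{x\}$. If $L\in\mathcal L(M)\setminus\mathcal L$ has at least two elements, choose a text for $L$ with infinitely many alternations, no two adjacent, the $i$th at a position at least $g(i)$. By Lemma 3.2A(ii), $b$ diverges on it. This proves (1). Since $M'$ conjectures the same sets as $M$, and $b$ has limit $0$ on members of $\mathcal L$, it is an $S$-machine.

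*Case 2: $S$ contains confidence or conservatism.* We first define a machine $O$ on constant sequences, together with sets $V_x$ and indices $v(x)$ for them.

(α) Suppose $\Gamma_S$ is the class of differences, and $P=A\setminus B$ with $A,B$ r.e. Let $V_x=\{x,x+1+s\}$ if $x$ enters $B$ at stage $s$, and $V_x=\{x\}$ if $x\notin B$. Let $O(x^k)=v(x)$ if $x$ enters $A$ within $k$ steps, and $O(x^k)=d(x)$ otherwise.

(β) Otherwise $P$ has a recursive approximation $\pi(x,k)$. Let $V_x=\{x\}$, and let $O(x^k)=v(x)$ when $\pi(x,k)=1$. When $\pi(x,k)=0$, let $O(x^k)=d(x)$ if $S$ omits decisiveness. If $S$ contains decisiveness, it omits caution. In that event output an index, depending only on $x$ and the number of changes of $\pi(x,\cdot)$ so far, for the set that is $\{x\}$ if another change occurs and empty if not.

If $S$ contains nontriviality, then $U(\mathcal L)$ is empty, so we take $P=\emptyset$ and use (α) with $A=B=\emptyset$. In every case $O$ respects $S$ and converges on the text for $\{x\}$. Its limit is correct just in case $x\in P$.

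For nonconstant $\sigma$, define the *candidate*
$$c(\sigma)=\begin{cases}v(y)&\text{if }\mathrm{range}(\sigma)=V_y,\text{ where }y=\min\mathrm{range}(\sigma),\\ M(\sigma)&\text{otherwise.}\end{cases}$$
The case distinction is decidable. Let $u(\sigma)$ list in order the positions $i>0$ at which a new element appears. Apply Lemma 3.2A to $X=\{e\in I(\mathcal L):W_e\text{ is infinite}\}$, and write $F(\mathcal L)=\{D:\forall k\exists s\,R(D,k,s)\}$ with $R$ recursive.

Call a nonconstant $\sigma$ *open* if both of the following hold.

(O1) Its first three distinct entries (or both, if there are only two) belong to $W_{c(\sigma),\mathrm{lh}(\sigma)}$.

(O2) Either $u(\sigma)$ certifies $c(\sigma)$, or for every $k$ up to the last entry of $u(\sigma)$ there is an $s\le\mathrm{lh}(\sigma)$ with $R(\mathrm{range}(\sigma),k,s)$.

Let $M'$ agree with $O$ on constant sequences, *adopt* $c(\sigma)$ at open $\sigma$, and otherwise repeat $M'(\sigma^-)$.

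Suppose $L\in\mathcal L$ has at least two elements. On any text for $L$, the candidate converges to an index for $L$, so (O1) almost always holds. So does (O2), by its first alternative if $L$ is infinite and by its second if $L$ is finite. Thus $M'$ identifies $L$, with a limit independent of the text if $M$ is order-independent.

Suppose $L\notin\mathcal L$ has at least two elements. List it without repetition as $x_0,x_1,\ldots$, starting with the larger element if there are just two. Then no $O(x_0^k)$ is an index for $L$. Put $D_i=\{x_0,\ldots,x_i\}$. Build a text $x_0^{m_0}x_1^{m_1}\cdots$, with an infinite last block if $L$ is finite. Choose each finite $m_i$ so large that

- $x_{i+1}$ first appears at a position at least $g(i)$;
- if $D_{i+1}\notin\mathcal L$, that position exceeds some $k$ for which $R(D_{i+1},k,s)$ fails for every $s$;
- if $i\ge1$ and $D_i\in\mathcal L$, then $M'$ conjectures $D_i$ at the end of block $i$.

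The last demand can be met because $M'$ identifies $D_i$. During a block $i\ge1$ with $D_i\notin\mathcal L$, only certified indices are adopted. They belong to $X$, and so are not indices for $L$. By induction, $M'$ is wrong or undefined at the end of every finite block, and throughout an infinite last block. This proves (1).

It remains to check the other conditions in $S$. Totality and nontriviality are immediate. If $M$ is confident, the candidate converges on every nonconstant text, after which $M'$ changes at most once.

Call a conjecture *borrowed* if it was adopted under the second clause for $c$, and *special* otherwise. The first clause applies either throughout the period in which exactly two distinct data have been seen, or not at all. So the special conjectures come first, and the borrowed ones form a subsequence, with repetitions, of the conjectures of $M$. Any of conservatism, caution, and decisiveness that belongs to $S$ therefore holds among the borrowed conjectures, as it does among those of $O$.

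Finally, let $p$ be special and let $\sigma$ be a later open sequence. If $p=v(y)$ and $\mathrm{range}(\sigma)=V_y$, then $M'$ has kept $p$ without interruption. Otherwise one of the entries mentioned in (O1) lies outside $W_p$, because $W_p$ omits $\sigma(0)$, has at most one element, or is a two-element set different from $\mathrm{range}(\sigma)$. That entry belongs to $W_{c(\sigma)}$. So the data contradict $p$, and $W_{c(\sigma)}\not\subseteq W_p$. None of the three conditions is violated. ∎

### 3.3 Using Recent Information

A memory-limited machine can keep a lasting record of a datum only by changing its conjecture. If it is confident, it must eventually stop doing so. We first show that this limits the complexity of the class it identifies when its memory is very short.

**LEMMA 3.3A.** *Let $M$ be confident and identify only infinite languages. If $M$ is 1-memory-limited, then $I(\mathcal L(M))$ is $\Pi^0_2$. If $M$ is 2-memory-limited, then $I(\mathcal L(M))$ is $\Pi^0_4$.*

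*Proof.* Call a sequence $\sigma$ over $W_e$ *persistent* if it extends to a text for $W_e$ along which $M$ keeps the value $M(\sigma)$ from $\sigma$ onward. By confidence, $e\notin I(\mathcal L(M))$ just in case $W_e$ is finite or some persistent $\sigma$ has $W_{M(\sigma)}\ne W_e$. It therefore suffices to describe persistence, for infinite $W_e$, by a $\Sigma^0_2$ or a $\Sigma^0_4$ condition respectively. Put $Y=W_e\setminus\mathrm{range}(\sigma)$.

With memory one, $\sigma$ is persistent just in case $M(\sigma y)=M(\sigma)$ for all $y\in Y$. This is $\Pi^0_1$.

With memory two, call a sequence $\tau$ over $W_e$ *steady* if $M$ is constant from $\sigma$ through $\sigma\tau$. For $y,z\in Y$, write $y\preceq z$ if some steady $\tau$ has $\tau(i)=y$ and $\tau(j)=z$ with $i\le j$. This relation is r.e., uniformly in $e$ and $\sigma$. Memory limitation permits splicing: if $\alpha y$ and $\beta y\gamma$ are steady, so is $\alpha y\gamma$. Hence $\preceq$ is transitive. We claim that $\sigma$ is persistent just in case

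(i) for all $y,z\in Y$, equal or not, $y\preceq z$ or $z\preceq y$; and

(ii) for each $y\in Y$, almost all $z\in Y$ satisfy $y\preceq z$.

A text witnessing persistence yields (i) and (ii) at once. Conversely, under (i) and (ii), each element has finitely many strict predecessors. Repeatedly take the numerically least among the $\preceq$-least elements of $Y$ not yet taken. Only strict predecessors of $y$ and numbers below $y$ can be taken before $y$. So this lists all of $Y$ as $y_0\preceq y_1\preceq\cdots$. Start with a steady sequence ending in $y_0$, and extend it by splicing to steady sequences ending in $y_1,y_2,\ldots$. Placed after $\sigma$, their union gives the required text.

Condition (i) is $\Pi^0_2$. Given (i), condition (ii) is equivalent to the disjunction of

(A) for some $m$, all $y,z\in Y$ with $z>m$ satisfy $y\preceq z$;

(B) for each $y\in Y$, only finitely many $z\in Y$ satisfy $z\preceq y$.

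Each of these implies (ii). Conversely, suppose (ii) holds and (B) fails at $y$. Every $w\in Y$ then precedes one of the infinitely many predecessors of $y$, so $w\preceq y$. Since $y$ precedes almost all of $Y$, (A) follows.

Now (A) is $\Sigma^0_3$ and (B) is $\Pi^0_3$. So persistence is $\Sigma^0_4$. ∎

To attain these bounds, we need checks that a machine can carry out on recent data without changing its conjecture.

**DEFINITION.** A *test of width $n$* is a recursive predicate $K(e,k,z_1,\ldots,z_n)$. An infinite sequence is *$(e,k)$-quiet* if $K(e,k,\cdot)$ holds of every $n$ consecutive entries. The test *fits* $X$ if, whenever $W_e$ is infinite:

(a) if $e\in X$, then for no $k$ does an $(e,k)$-quiet sequence have as its range a cofinite subset of $W_e$;

(b) if $e\notin X$, then for all sufficiently large $k$ some text for $W_e$ is $(e,k)$-quiet.

**LEMMA 3.3B.** *Every $\Pi^0_2$ set is fitted by a test of width 1, every $\Pi^0_4$ set by a test of width 2, and every $\Pi^1_1$ set by a test of width 3.*

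*Proof. Width 1.* Write $X=\{e:\forall j\exists s\,R(e,j,s)\}$ with $R$ recursive. Let $K(e,k,z)$ say that, for some $j\le k$, no $s\le z$ satisfies $R(e,j,s)$. If $e\in X$, then for each $k$ this fails for all large $z$. If $e\notin X$ and $k$ is large, it holds for every $z$.

For the wider tests we must read arbitrary numbers from elements of $W_e$, without deciding membership in $W_e$. Put $s_0=0$. Let $s_{j+1}$ be the least $s>s_j$, if any, such that $W_{e,s}$ meets $[s_j,s)$. Let $\ell_e(z)$ be the greatest $j$ for which $s_j$ is defined and at most $z$. This is a total recursive function of $e$ and $z$. If $W_e$ is infinite, every $s_j$ is defined, so $\ell_e$ is finite-to-one and maps $W_e$ onto $N$.

*Width 2.* Write $e\notin X\iff\exists k\,C(e,k)$, with $C$ in $\Pi^0_3$. Replacing $C(e,k)$ by $\exists j\le k\,C(e,j)$, we may assume that $C(e,k)$ implies $C(e,k+1)$. Since finiteness is $\Sigma^0_2$-complete, there is a recursive $h$ with
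$$C(e,k)\iff\forall i\ (W_{h(e,k,i)}\text{ is finite}).$$
Enumerate without repetition, uniformly in $e$ and $k$, the infinite set
$$\{(i,0):i\in N\}\cup\{(i,w+1):i\in N,\ w\in W_{h(e,k,i)}\}.$$
Let $\rho(z)$ be the first coordinate of the pair in position $\ell_e(z)$. For infinite $W_e$, the function $\rho$ maps $W_e$ onto $N$. It takes the value $i$ infinitely often on $W_e$ just in case $W_{h(e,k,i)}$ is infinite. Let $K(e,k,z_1,z_2)$ say that $\rho(z_1)\le\rho(z_2)$.

If $e\in X$, then for every $k$ some value $i$ is taken infinitely often on $W_e$. Any sequence covering almost all of $W_e$ has an entry of value greater than $i$, and a later entry of value $i$. It is therefore not quiet. If $e\notin X$ and $k$ is large, then $\rho$ is finite-to-one, and $W_e$ can be listed in nondecreasing order of $\rho$.

*Width 3.* Take $T_e$ from Fact 3, and let $\nu_0,\nu_1,\ldots$ effectively list all finite sequences without repetition. Put
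$$\lambda(x,y)=\nu_{\max(\ell_e(x),\ell_e(y))}.$$
Let $K(e,k,x,y,z)$ say that $\lambda(x,y)\subseteq\lambda(y,z)$ and $\lambda(y,z)\in T_e$.

Suppose $W_e$ is infinite. A quiet sequence with infinite range yields a chain in $T_e$ with infinitely many distinct members, and hence a path. This proves (a).

For (b), fix a path through $T_e$ and a text $z_0,z_1,\ldots$ for $W_e$. Choose $y_i\in W_e$ so that the sequences $\nu_{\ell_e(y_i)}$ are increasingly long initial segments of the path, and so that $\ell_e(y_i)\ge\ell_e(z_i),\ell_e(z_{i+1})$. Then
$$\lambda(z_i,y_i)=\lambda(y_i,z_{i+1})=\nu_{\ell_e(y_i)}.$$
So $z_0,y_0,z_1,y_1,\ldots$ is a quiet text for $W_e$. ∎

**PROPOSITION 3.3C.** *Let $n\ge1$, and let $S$ consist of any of totality, nontriviality, confidence, conservatism, caution, and decisiveness. A class $\mathcal L$ of infinite languages is exactly identifiable by an $n$-memory-limited $S$-machine if and only if it is identifiable by an $m$-memory-limited $S$-machine for some $m$, and*
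$$I(\mathcal L)\in\begin{cases}\Pi^0_2&\text{if }S\text{ contains confidence and }n=1,\\ \Pi^0_4&\text{if }S\text{ contains confidence and }n=2,\\ \Pi^1_1&\text{otherwise.}\end{cases}$$

*Proof.* Necessity follows from Lemma 3.3A and Proposition 3.2B(b).

For sufficiency, let an $m$-memory-limited $S$-machine $M$ identify $\mathcal L$. We first make the standard reduction of memory. Write $x_0$ for the first datum. Obtain $\sigma^*$ by inserting $m$ copies of $x_0$ after each entry of $\sigma$, and put $M_1(\sigma)=M(\sigma^*)$. The operation $*$ preserves ranges and initial segments, so $M_1$ is an $S$-machine identifying $\mathcal L$. Moreover, $M_1(\sigma y)$ depends only on $x_0$, $M_1(\sigma)$, and $y$.

Let $b=\min(n,3)$ if $S$ contains confidence, and $b=3$ otherwise. By Lemma 3.3B, some test $K$ of width $b$ fits $I(\mathcal L)$.

*The machine.* $M'$ outputs $\mathrm{pad}(p,\langle x_0,e,r\rangle)$. Here $e$ is the current conjecture of $M_1$. The index $p$ is the one most recently *adopted*, or $d(x_0)$ if none has been. The record $r$ describes the current *trial*.

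A trial of $e$ begins with the first conjecture of $M_1$, and a new trial replaces it whenever $M_1$ changes its conjecture. Let $y_0,y_1,\ldots$ be the data that arrive after a trial has begun. For as long as $M_1$ keeps $e$, machine $M'$ proceeds as follows.

1. It ignores $y_0$ and stores $k=y_1$.
2. It waits for $b$ consecutive entries of $y_2,y_3,\ldots$ on which $K(e,k,\cdot)$ fails.
3. It waits for a further datum $y>x_0$ such that $x_0\in W_{e,y}$. It then adopts $e$, and makes no more changes during the trial.

The record holds $k$, the current step, and the number of data received in the trial, counted only up to $b+2$. Thus $M'$ is $b$-memory-limited. If $S$ omits confidence, let the record also hold the last two data during step 2. Then $M'$ is 1-memory-limited. In either case it is $n$-memory-limited.

*Members of $\mathcal L$ are identified.* On a text for $L\in\mathcal L$ there is a last trial, and its index $e$ satisfies $W_e=L$. The entries $y_2,y_3,\ldots$ cover almost all of $L$, so step 2 ends by clause (a) of fitting. Step 3 ends because $L$ is infinite and contains $x_0$. From then on the output is a fixed index for $L$.

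*No other language is identified.* Until its first adoption, $M'$ conjectures a set that omits $x_0$. On a text for a finite language that begins with the greatest element, nothing is ever adopted. So no finite language is identified.

Let $L=\{z_0,z_1,\ldots\}\notin\mathcal L$ be infinite. We may suppose that $M_1$ is defined on all sequences over $L$, since otherwise $M'$ already fails. Build a text as follows, beginning with $z_0$. When the $j$th trial begins, say of $e$, supply $y_0=z_j$. If $W_e\ne L$, continue with any text for $L$. If $W_e=L$, then $e\notin I(\mathcal L)$. By clause (b) we can continue with a large $k\in L$, followed by an $(e,k)$-quiet text for $L$. In either case, break off if $M_1$ changes its conjecture, and attend to the new trial.

If there are infinitely many trials, every $z_j$ is supplied. If there is a last trial, a whole text for $L$ is supplied during it. So the result is a text for $L$. No trial of an index for $L$ gets past step 2, and $M'$ never conjectures $L$ on this text.

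*The conditions in $S$ are preserved.* Totality and nontriviality are immediate. If $S$ contains confidence, every text has a last trial, during which the output changes only finitely often.

Along a text, $M'$ conjectures $N\setminus\{x_0\}$ and then a subsequence, with repetitions, of the sets conjectured by $M_1$. Every set in that subsequence contains $x_0$. Hence caution and decisiveness are preserved.

For conservatism, suppose $\sigma\subseteq\tau$ and $M'(\sigma)\ne M'(\tau)$. Let $p$ be the index held at $\sigma$. If nothing has yet been adopted, then $x_0\notin W_p$. Otherwise $p=M_1(\sigma')$ was adopted at some $\sigma'\subseteq\sigma$. The output of $M'$ is constant from $\sigma'$ until $M_1$ changes its conjecture. So $M_1$ leaves $p$ at some initial segment of $\tau$, and its conservatism gives $\mathrm{range}(\tau)\not\subseteq W_p$. ∎

A nontrivial machine identifies only infinite languages. We therefore obtain the following description of the adequacy condition proposed by OSW.

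**COROLLARY 3.3D.** *For every $n\ge1$, a class is exactly identifiable by a total, nontrivial, $n$-memory-limited machine if and only if it has a $\Pi^1_1$ index set and is identifiable by a total, nontrivial, 1-memory-limited machine.*

With confidence added, the choice of $n$ matters.

**COROLLARY 3.3E.** *Let $\mathcal F_n$ be the family of classes of infinite languages exactly identifiable by confident, $n$-memory-limited machines. Then*
$$\mathcal F_1\subsetneq\mathcal F_2\subsetneq\mathcal F_3=\mathcal F_4=\cdots.$$
*The same holds if the machines must also satisfy any of nontriviality, conservatism, caution, and decisiveness.*

*Proof.* The inclusions and equalities follow from Proposition 3.3C. For strictness, put $C_i=\{\langle i,y\rangle:y\in N\}$ and $\mathcal L_Z=\{C_i:i\in Z\}$. Consider the machine that forever conjectures the $C_i$ containing its first datum. It identifies every $\mathcal L_Z$, is 1-memory-limited, and satisfies all six conditions of the proposition. Now $Z$ is many-one reducible to $I(\mathcal L_Z)$, and
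$$e\in I(\mathcal L_Z)\iff W_e\ne\emptyset\ \wedge\ \forall i\,\bigl(W_e\cap C_i\ne\emptyset\rightarrow(W_e=C_i\wedge i\in Z)\bigr).$$
So $\mathcal L_Z$ belongs to $\mathcal F_1$, $\mathcal F_2$, or $\mathcal F_3$ just in case $Z$ is $\Pi^0_2$, $\Pi^0_4$, or $\Pi^1_1$, respectively. These three classes of sets are distinct. ∎

There is no such hierarchy for ordinary identification. In the notation of Proposition 3.3C, the machine $\mathrm{pad}(M_1(\sigma),x_0)$ is 1-memory-limited and identifies everything that $M$ does. It is confident whenever $M$ is.

## 4. CONCLUSION

For each strategy considered here, exactness adds to identifiability a requirement of definability and nothing else. In particular, the adequacy condition of OSW does not depend on the size of the memory. Among classes with arithmetical index sets, it is equivalent to ordinary identification by a total, nontrivial, 1-memory-limited machine. If the child is also assumed to settle on a grammar in every environment, exactness can exclude such classes, and it does so precisely when the memory holds fewer than three sentences.

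Our results on memory limitation and set-drivenness concern classes of infinite languages. Their extension to classes with finite members is left open, as are the remaining combinations of strategies, such as those involving consistency.

## REFERENCES

BLUM, L., AND BLUM, M. (1975), Toward a mathematical theory of inductive inference, *Inform. and Control* **28**, 125–155.

DOSKOČ, V. (n.d.), Confident iterative learning in computational learning theory, manuscript, Vienna University of Technology.

FULK, M. (1990), Prudence and other conditions on formal language learning, *Inform. and Comput.* **85**, 1–11.

GOLD, E. M. (1967), Language identification in the limit, *Inform. and Control* **10**, 447–474.

HAREL, D. (1991), Hamiltonian paths in infinite graphs, *Israel J. Math.* **76**, 317–336.

JAIN, S., AND SHARMA, A. (1995), Prudence in vacillatory language identification, *Math. Systems Theory* **28**, 267–279.

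JAIN, S., STEPHAN, F., AND YE, N. (2009), Prescribed learning of r.e. classes, *Theoret. Comput. Sci.* **410**, 1796–1806.

JOCKUSCH, C. G. (1968), Uniformly introreducible sets, *J. Symbolic Logic* **33**, 521–536.

KINBER, E., AND STEPHAN, F. (1995), Language learning from texts: Mindchanges, limited memory, and monotonicity, *Inform. and Comput.* **123**, 224–241.

KÖTZING, T., AND PALENTA, R. (2016), A map of update constraints in inductive inference, *Theoret. Comput. Sci.* **650**, 4–24; arXiv:1404.7527.

KUSKE, D., AND LOHREY, M. (2010), Some natural decision problems in automatic graphs, *J. Symbolic Logic* **75**, 678–710.

LANGE, S., AND ZEUGMANN, T. (1996), Incremental learning from positive data, *J. Comput. System Sci.* **53**, 88–103.

OSHERSON, D., STOB, M., AND WEINSTEIN, S. (1982), Learning strategies, *Inform. and Control* **53**, 32–51.

OSHERSON, D., STOB, M., AND WEINSTEIN, S. (1986), *Systems That Learn*, MIT Press, Cambridge, Mass.

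ROGERS, H. (1967), *Theory of Recursive Functions and Effective Computability*, McGraw–Hill, New York.
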